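\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The price of adversarial sequences\\ under an arbitrary prediction loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner predicts an $m$-ary sequence of length $n$ and pays an arbitrary loss, such as the number of queries needed to extract each symbol from a lying oracle. We ask how much larger the minimax regret can be in an adversarial environment than in a stochastic one. We determine the largest ratio over all losses, up to universal constants, for every alphabet size and every horizon above a fixed power of $m$. Its order is $\ln\ln n/\ln\ln\ln n$ for $m=2$, $\ln n/(\ln\ln n)^2$ for $m=3$, and $m\ln n/\ln(m\ln n)$ for $m\ge4$. The upper bounds assume no smoothness, convexity or boundedness of the loss.
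\end{abstract}

\section{Introduction}

Universal prediction is usually studied twice, once for an unknown i.i.d.\ source and once for an arbitrary sequence \cite{mf}. For log-loss the two minimax regrets have the same leading term, $\frac{m-1}{2}\ln n$ \cite{xb1,xb2}. Samanta, Karamchandani and Nair \cite{skn} recently found a similar agreement for the loss
\begin{equation}
\log\frac1{q(y)}+k\log\log\Big(\frac1{q(y)}+c\Big),\label{lie}
\end{equation}
which approximates the cost of identifying $y$ from a forecast $q$ when the oracle may lie $k$ times \cite{dfkm}. They prove logarithmic upper bounds in both environments, by unrelated arguments. They ask for lower bounds, and for a treatment of the losses that come from other models of noise or lies.

Every such model produces a new loss, and exact query counts need not be smooth or exp-concave. This leads to a question about all losses at once: \emph{how far does the stochastic regret determine the adversarial regret?} Let $\rho(m,n)$ be the supremum, over all losses on $m$ symbols, of the ratio of the adversarial to the stochastic minimax regret. We prove that, for a universal constant $C$ and all $n\ge m^C$,
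\begin{equation}
\rho(m,n)\asymp\Psi(m,n):=
\begin{cases}
\ln\ln n\,/\ln\ln\ln n, & m=2,\\
\ln n\,/(\ln\ln n)^2, & m=3,\\
m\ln n\,/\ln(m\ln n), & m\ge4.
\end{cases}\label{main}
\end{equation}
Here and below, $\asymp$, $\lesssim$ and $O(\cdot)$ hide universal constants, unless a fixed loss is being discussed. Thus a stochastic analysis of any model of lies yields an adversarial guarantee, and \eqref{main} is the exact order of what such a general conversion must lose.

Abernethy, Agarwal, Bartlett and Rakhlin \cite{aabr} drew attention to the lack of an explicit link between stochastic and adversarial guarantees. They expressed the adversarial regret as a supremum over all stochastic processes. In their comparison with i.i.d.\ processes the learner knows the source, whereas here it does not. The closest quantitative result that we know of for general losses is \cite{ucal}. It gives one forecaster within a factor $m\log n$ of the minimax regret of every proper loss, and characterizes that regret to the same accuracy.

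Our upper bounds use Vovk's aggregating algorithm \cite{vovk}. The condition it needs, mixability, compares the curvature of the Bayes risk with that of the entropy \cite{erw}; approximate versions appear in \cite{fast}. We first show that every loss is approximately mixable, with parameters set by its stochastic regret. This gives the upper bound for $m\ge4$. For two and three symbols, further arguments show that three guesses about the best action suffice over most long stretches of the sequence. Finally, we construct losses that attain all three bounds.

\section{Problem Formulation}

\subsection{General Model}
A \emph{loss} is a function $l:A\times[m]\to[0,\infty)$, where $A$ is any nonempty set of actions. In round $t\in[n]$ the learner knows $y_1,\dots,y_{t-1}$, chooses $a_t\in A$, possibly at random, and pays $l(a_t,y_t)$.

We identify an action with its cost vector $a\in\mathbb R^m$, and a randomized action with its mean cost vector. For $N\in\mathbb R_+^m$, write $|N|=\sum_iN_i$ and define the \emph{Bayes risk} and the \emph{excess} of $a$ by
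\[
\Phi(N)=\inf_a\ip aN,\qquad \ex(a,N)=\ip aN-\Phi(N)\ge0 .
\]
The function $\Phi$ is concave and homogeneous, so $\ex(a,\cdot)$ is subadditive.

\subsection{Stochastic regret}
If the outcomes are i.i.d.\ with an unknown law $p$, the minimax regret is
\[
R_n^S=\inf_{\text{learners}}\ \sup_p\ \sum_{t=1}^n\big(\E_p\,l(a_t,y_t)-\Phi(p)\big).
\]
The benchmark is the best action for $p$. For a proper loss this is the forecast $p$ itself, which is the benchmark used in \cite{skn}.

\subsection{Worst-case regret}
For arbitrary outcomes, the minimax regret is
\[
R_n^A=\inf_{\text{learners}}\ \max_{y_1,\dots,y_n}\Big(\sum_{t=1}^n\E\, l(a_t,y_t)-\inf_a\sum_{t=1}^nl(a,y_t)\Big).
\]
Averaging over sequences gives $R_n^S\le R_n^A$. We set $\rho(m,n)=\sup R_n^A/R_n^S$, over all losses with $R_n^S>0$.

\subsection{Loss Functions}
The model includes \eqref{lie}, with positive distributions as actions. It also includes the exact problem behind \eqref{lie}, for any family of queries and any rule for lying under which the symbol can be identified. There an action is a querying strategy, and $l(a,y)$ is the number of queries that it needs on $y$.

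For upper bounds we may assume that the actions form a polytope. Indeed, $\Phi$ is concave, finite and upper semicontinuous on the simplex, hence continuous. So for each $\delta>0$ some finite set of actions has Bayes risk at most $\Phi+\delta$. By the minimax theorem, every action $a$ then has a counterpart $a'\le a+\delta\one$ in the convex hull of that set. Passing to this hull changes each regret by at most $n\delta$. The same argument shows that the regrets depend only on $\Phi$.

\section{Stochastic Setting}

The first result relates the stochastic regret to the curvature of $\Phi$.

\begin{theorem}\label{t1}
There is a universal constant $C_1$ with the following property. For any loss, any $n\ge1$ and any $\tau\ge2$, put
\[
D_\tau=\frac{C_1R_n^S}{\ln\tau},\qquad \epsilon_\tau=\frac{C_1R_n^S\,\tau\ln m}{n}.
\]
Then every finitely valued random distribution $P$ on $[m]$, with mean $p$, satisfies
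\begin{equation}
\Phi(p)-\E\Phi(P)\le D_\tau\,\E\KL(P\|p)+\epsilon_\tau .\label{mix}
\end{equation}
\end{theorem}

The proof is in Section~\ref{p1}.

\begin{remark}
Theorem~\ref{t1} is a lower bound on $R_n^S$ for every loss. For example, fix a loss whose Bayes risk is not affine, such as \eqref{lie}, and take $\tau=\sqrt n$. Then both regrets are $\Omega(\ln n)$.
\end{remark}

\section{Adversarial Setting}

Inequality \eqref{mix} is what the aggregating algorithm needs, up to a slack of $\epsilon_\tau$ per round.

\begin{algorithm}[h]
\caption{Aggregation with slack ($\tau$)}
\begin{algorithmic}
\State \textbf{Input}: finitely many strategies $i$, with weights $\pi_i>0$ and $\sum_i\pi_i\le1$.
\For{each round}
\State Let $a^i$ be the action of strategy $i$, and let $L_i$ be its loss so far.
\State Let $w$ be the probability vector with $w_i\propto\pi_ie^{-L_i/D_\tau}$.
\State Play an action $a$ with $a_y\le-D_\tau\ln\sum_iw_ie^{-a^i_y/D_\tau}+\epsilon_\tau$ for all $y$.
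\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{agg}
If the actions form a polytope and $R_n^S>0$, the action in Algorithm~1 exists. Over any $T$ rounds, the loss of the algorithm exceeds that of strategy $i$ by at most $D_\tau\ln(1/\pi_i)+T\epsilon_\tau$.
\end{proposition}

The next two theorems together give \eqref{main}. In both, $C$ is a sufficiently large universal constant.

\begin{theorem}\label{t2}
Let $m\ge2$ and $n\ge m^C$. Every loss on $m$ symbols satisfies $R_n^A\lesssim\Psi(m,n)\,R_n^S$.
\end{theorem}

\begin{theorem}\label{t3}
Let $m\ge2$ and $n\ge m^C$. There is a bounded loss on $m$ symbols with
\[
\begin{array}{lll}
R_n^A\gtrsim\ln\ln n, & R_n^S\lesssim\ln\ln\ln n, & \text{if } m=2,\\
R_n^A\gtrsim\ln n/\ln\ln n, & R_n^S\lesssim\ln\ln n, & \text{if } m=3,\\
R_n^A\gtrsim m\ln n, & R_n^S\lesssim\ln(m\ln n), & \text{if } m\ge4.
\end{array}
\]
The stochastic bound is attained by following the leader. The adversarial bound is forced by a mixture of piecewise i.i.d.\ sources.
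\end{theorem}

The following informal picture explains the three regimes. Each doubling of a symbol count can conceal about one new bit of the best action. A bit that is tested during $T$ rounds is worth at most about $R_n^S/\ln(n/T)$, because an i.i.d.\ source could exploit the same curvature for $\ln(n/T)$ further doublings. With two symbols the useful doublings are tied to time, and these values add up to $R_n^S\ln\ln n$. A third symbol lets the adversary idle, so that every doubling takes about $n/\ln n$ rounds. The sum then becomes $R_n^S\ln n/\ln\ln n$.

The adversary must also leave the curved region after each gain, or an i.i.d.\ source could imitate it. With at most three symbols it can leave only to the left or to the right, and this costs one more logarithm. A fourth symbol provides a free direction in which to leave.

\section{Concluding Remarks}
We have found the order of the largest gap between adversarial and stochastic regret on every finite alphabet. The upper bounds cover all losses that arise from guessing with lies. The extremal losses depend on $n$, and we do not claim that they come from a natural guessing game. It remains open whether the gap is bounded for such games. The order of $\rho(m,n)$ for $n<m^C$ is also open, as is an efficient implementation of the conversion.

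\section{Proofs}

In the proofs of the upper bounds the actions form a polytope, and $S=R_n^S$. Fix an optimal stochastic learner and let $r_t(p)=\E_p\ex(a_t,p)$, so that $\sum_{t\le n}r_t(p)\le S$ for all $p$. Write $H(p,q)=\|\sqrt p-\sqrt q\|_2$ and
\[
\Gamma(X,X')=\Phi(X+X')-\Phi(X)-\Phi(X')=\min_a\big[\ex(a,X)+\ex(a,X')\big].
\]
The total variation distance between $t$ samples from $p$ and $t$ samples from $q$ is at most $\sqrt t\,H(p,q)$. Le Cam's two-point argument therefore gives
\begin{equation}
r_t(p)+r_t(q)\ge\tfrac12\Gamma(p,q)\qquad\text{whenever }(t-1)H^2(p,q)\le\tfrac14.\label{lecam}
\end{equation}

\subsection{Proof of Theorem~\ref{t1}}\label{p1}

\subsubsection{Two points}
We first show that
\begin{equation}
\Gamma(p,q)\lesssim S\Big(\frac{H^2(p,q)}{\ln\tau}+\frac\tau n\Big).\label{two}
\end{equation}
Summing \eqref{lecam} over $t$ gives
\begin{equation}
\Gamma(p,q)\lesssim S\big(H^2(p,q)+1/n\big),\label{crude}
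\end{equation}
so we may assume $\tau\ge4$.

Let $p_x=(1-x)p+xq$, and let the measure $\mu$ on $(0,1)$ be minus the second derivative of $x\mapsto\Phi(p_x)$. Then
\[
\Gamma(p_{z-h},p_{z+h})=\int(h-|x-z|)_+\,\mu(dx).
\]
In particular $\Gamma(p,q)=\int\min(x,1-x)\,\mu(dx)$. By symmetry it suffices to bound the integral over $(0,1/2]$.

Put $\chi=\sum_i(p_i-q_i)^2/(p_i+q_i)\le\min\{2,2H^2(p,q)\}$. The curve $\sqrt{p_x}$ has speed at most $\frac12\sqrt{\chi/\min(x,1-x)}$, so $H^2(p_0,p_x)\lesssim\chi x$. With $x_0=\min\{1/2,\tau/(n\chi)\}$, inequality \eqref{crude} gives
\[
\int_{(0,x_0]}x\,\mu(dx)\le\Gamma(p_0,p_{2x_0})\lesssim S\tau/n .
\]

Now let $x_0<x\le1/2$ and $1/(\chi x)\le t\le n$. Put $h=\frac18\sqrt{x/(t\chi)}\le x/8$. For $z\in[x/4,5x/4]$, the speed bound gives $H^2(p_{z-h},p_{z+h})\le1/(8t)$. Integrating \eqref{lecam} over these $z$ yields
\[
\frac{x}{64t\chi}\,\mu([x/2,x])\le4\int_0^{2x}r_t(p_z)\,dz .
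\]
The sum of $1/t$ over the allowed $t$ is at least $\ln(n\chi x/2)\ge\frac12\ln\tau$. Hence $\mu([x/2,x])\lesssim S\chi/\ln\tau$. Multiplying by $x$ and summing over dyadic $x$ proves \eqref{two}.

\subsubsection{Many points}
We use a standard argument for approximately convex functions \cite{hu,ch,nn}. Let $\mathrm{Ent}$ be the Shannon entropy and let $\bar p=(p+q)/2$. Since $\KL\ge H^2$,
\[
2\,\mathrm{Ent}(\bar p)-\mathrm{Ent}(p)-\mathrm{Ent}(q)=\KL(p\|\bar p)+\KL(q\|\bar p)\ge\tfrac12H^2(p,q).
\]
For large $C_1$, inequality \eqref{two} shows that $f=\Phi-D_\tau\mathrm{Ent}$ satisfies $f(\bar p)\le\frac12(f(p)+f(q))+\delta$, where $\delta\lesssim S\tau/n$ does not depend on $C_1$.

On any segment, let $M$ be the maximum of $f$ minus its chord. Apply the midpoint inequality at a maximizer, using the nearer endpoint and its reflection. This gives $M\le M/2+\delta$, so $M\le2\delta$. By induction, Jensen's inequality for $2^j$ points holds for $f$ with error $2j\delta$.

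By Carath\'eodory's theorem, $(p,\E f(P))$ is a convex combination of $m+1$ points of the graph of $f$. Thus $f(p)\le\E f(P)+2\delta\lceil\log_2(m+1)\rceil$. Since $\mathrm{Ent}(p)-\E\,\mathrm{Ent}(P)=\E\KL(P\|p)$, this gives \eqref{mix}. \qed

If $S=0$, Theorem~\ref{t1} makes $\Phi$ affine, and both regrets vanish. We assume $S>0$ from now on.

\subsection{Proof of Proposition~\ref{agg}, and of Theorem~\ref{t2} for $m\ge4$}
Put $g_y=-D_\tau\ln\sum_iw_ie^{-a^i_y/D_\tau}$. Given $p$, draw $y\sim p$, and then draw $i$ from the law $w^y_i\propto w_ie^{-a^i_y/D_\tau}$. Let $P$ be the law of $y$ given $i$. The mutual information between $i$ and $y$ equals $\E\KL(P\|p)$ and is at most $\E\KL(w^y\|w)$. Hence
\[
\ip gp=\E a^i_y+D_\tau\E\KL(w^y\|w)\ge\E\Phi(P)+D_\tau\E\KL(P\|p)\ge\Phi(p)-\epsilon_\tau .
\]
This holds for all $p$, so the minimax theorem gives an action $a\le g+\epsilon_\tau\one$. The values $g_{y_t}$ telescope to at most $L_i+D_\tau\ln(1/\pi_i)$, which proves the proposition.

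Now take one optimal constant action for each of the at most $(n+1)^m$ possible count vectors. Use equal weights and $\tau=\sqrt{m\ln n}$. Then
\[
R_n^A\lesssim S\Big(\frac{m\ln n}{\ln\tau}+\tau\ln m\Big)\lesssim S\,\frac{m\ln n}{\ln(m\ln n)},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{t2} for $m=2$}

\subsubsection{Thresholds and windows}
Take the alphabet $\{0,1\}$, and identify a distribution with its mean. After subtracting an affine function, $\Phi(p)=-\int|p-c|\,\mu(dc)$ for a finitely supported measure $\mu$ on $(0,1)$, as in \cite{sch}. The regrets depend only on $\Phi$. We may therefore let an action be a function $\sigma:(0,1)\to[-1,1]$, with cost $-\int\sigma(c)(y-c)\,\mu(dc)$. If $\theta$ is the final frequency of ones, a best action in hindsight is $\sigma^*(c)=\sgn(\theta-c)$, where $\sgn0=1$.

Let $\Lambda=12+\lceil(\ln\ln n)^{1/20}\rceil$. Divide time into windows of lengths $\Lambda^j$, $j\ge0$, truncating the last one. For window $j$ put
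\[
T=\min(\Lambda^j,n),\qquad\tau=2+\sqrt{n/T},\qquad D_j=S/\ln\tau,\qquad\epsilon_j=S\tau T/n .
\]
Then $\epsilon_j\lesssim D_j$, $\sum_j\epsilon_j\lesssim S$, and $\sum_jD_j\lesssim S(1+\ln\ln n/\ln\Lambda)$.

Fix a window, and define
\[
d(c,c')=\sqrt T\,\big|\arcsin\sqrt c-\arcsin\sqrt{c'}\big|,\qquad w(c)=\sqrt{Tc(1-c)}.
\]
We have $TH^2\le d^2$. The function $w$ is $1$-Lipschitz for $d$, and $c$ changes at rate $2w(c)/T$ per unit of $d$. The identity $\sin^2\alpha-\sin^2\beta=\sin(\alpha-\beta)\sin(\alpha+\beta)$ gives
\begin{equation}
2T|c-c'|\ge d(c,c')\,w(c).\label{trig}
\end{equation}
By \eqref{two},
\begin{equation}
T\int(h-|c-c_0|)_+\,\mu(dc)\lesssim D_j\,d(c_0-h,c_0+h)^2+\epsilon_j.\label{tent}
\end{equation}

Call $c$ \emph{outer} if $w(c)<10$, and \emph{inner} otherwise. At an outer $c$, every strategy below plays $\sgn(\frac12-c)$. Its regret there is at most $2T\min(c,1-c)$. By \eqref{tent} with $c_0=h=\min(\frac12,200/T)$, and by symmetry, the outer thresholds contribute $O(D_j)$ in total.

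Let $\nu(dc)=w(c)\mu(dc)$ on the inner thresholds. For $\lambda\le1$, apply \eqref{tent} with an inner $c_0$ and $h=5\lambda w(c_0)/T$. This gives
\begin{equation}
\nu(I)\lesssim D_j\lambda+\epsilon_j/\lambda\qquad\text{for every interval $I$ of $d$-length at most }\lambda.\label{mass}
\end{equation}
In particular, intervals of unit $d$-length have mass $O(D_j)$.

\subsubsection{One threshold}
Fix an inner $c$, a default sign, and $L\ge1$. We claim that some rule has regret, over the window, at most
\begin{equation}
4w(c)e^{-L}\ \text{ against the default sign},\qquad 6w(c)L\ \text{ against the other sign}.\label{prod}
\end{equation}
The rule is a variant of the one in \cite{snl}.

By symmetry let the default be $-1$. Put $w=w(c)$, $c'=c+w/T$ and $w'=Tc'(1-c')/w\le2w$. Mix the Bernoulli sources $c'$ and $c$ with weights $e^{-L}$ and $1-e^{-L}$. Let $q_t$ be the posterior weight of $c'$ before round $t$, and play $2q_t-1$. The likelihood ratios of the mixture to the two sources satisfy
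\[
\prod_t\Big(1+\frac{q_t(y_t-c)}w\Big)\ge1-e^{-L},\qquad
\prod_t\Big(1-\frac{(1-q_t)(y_t-c')}{w'}\Big)\ge e^{-L}.
\]
Using $\ln(1+x)\le x$, we obtain $-2\sum q_t(y_t-c)\le4we^{-L}$ and $2\sum(1-q_t)(y_t-c)\le4wL+2w$. These are the two regrets in \eqref{prod}.

\subsubsection{Four strategies}
Let $X_j$ be the count vector of window $j$. Define $Z_0=0$ and $Z_{j+1}=X_j+Z_j/2$, and put $e_j=\ex(\sigma^*,Z_j)$. Let $x$ be the frequency of ones in $Z_j$. (Window $0$ has no inner thresholds, and there $x$ is arbitrary.) Since $|Z_j|\ge T/\Lambda$ for $j\ge1$, inequality \eqref{trig} gives, for every $\pm1$-valued $\sigma$,
\begin{equation}
\ex(\sigma,Z_j)\ge\frac1\Lambda\int_{\{\sigma(c)\ne\sgn(x-c)\}}d(x,c)\,\nu(dc).\label{head}
\end{equation}

The first strategy uses \eqref{prod} with default $\sgn(x-c)$ and $L=\max\{1,d(x,c)/(12\Lambda)\}$. By \eqref{mass} and \eqref{head}, its regret against any such $\sigma$ is at most $O(\Lambda D_j)+\frac12\ex(\sigma,Z_j)$. Taking $\sigma$ optimal for $Z_{j+1}$ bounds its loss by $\Phi(Z_{j+1})-\frac12\Phi(Z_j)+O(\Lambda D_j)$. Its regret against $\sigma^*$ is therefore at most
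\begin{equation}
O(\Lambda D_j)+\tfrac12e_j-e_{j+1}.\label{first}
\end{equation}

The other three strategies use $L=\max\{\Lambda,d(x,c)/\Lambda^3\}$. Outside the interval $I=\{c:d(x,c)\le\Lambda^4\}$, their default is $\sgn(x-c)$. Inside $I$, their defaults are $+1$, $-1$, and a function $\sigma^\circ$ defined below. Let $B$ be the set of $c\in I$ where the default differs from $\sigma^*$. By \eqref{mass}--\eqref{head}, the regret against $\sigma^*$ is at most
\begin{equation}
O(D_j)+6e_j/\Lambda^2+6\Lambda\,\nu(B).\label{others}
\end{equation}
If $\theta\notin I$, one of the two constant defaults has $B=\emptyset$.

Let $s=\lfloor T/(16\Lambda^8)\rfloor$. There are $O(1)$ windows with $s=0$, and in these $\Lambda\nu(B)\lesssim\Lambda^5S$ for any default. In the other windows, let $\sigma^\circ(c)$ be the sign of $\sum_{s<t\le2s}\E_x\sigma_t(c)$. Here $\sigma_t$ is the action of the stochastic learner, run on a Bernoulli$(x)$ source.

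Suppose $\theta\in I$. Then $2s$ samples from $x$ and from $\theta$ are within total variation $\sqrt{1/8}$. For $c\in B$, the average of $\sigma^*(c)\E_\theta\sigma_t(c)$ over $s<t\le2s$ is thus at most $3/4$. By \eqref{trig},
\[
Q_j:=\sum_{s<t\le2s}r_t(\theta)\ge\frac s4\int_B|\theta-c|\,\mu(dc)\gtrsim\Lambda^{-8}\int_Bd(\theta,c)\,\nu(dc).
\]
Split $B$ according to whether $d(\theta,c)\le1/\Lambda$, and use \eqref{mass}. This gives $\Lambda\nu(B)\lesssim D_j+\Lambda^2\epsilon_j+\Lambda^{10}Q_j$. Each $t$ lies in at most two of the ranges $(s,2s]$, so $\sum_jQ_j\le2S$.

\subsubsection{Summing the windows}
In each window, aggregate the four strategies by Proposition~\ref{agg}, at cost $O(D_j)$. The least of their regrets is at most $1/\Lambda$ times \eqref{first} plus $1-1/\Lambda$ times the best case of \eqref{others}. Since $e_0=0$ and $\Lambda\ge12$, the terms involving the $e_j$ have a nonpositive sum. Hence
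\[
R_n^A\lesssim\sum_jD_j+\Lambda^{10}S\lesssim S\,\frac{\ln\ln n}{\ln\ln\ln n},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{t2} for $m=3$}
Put $K=\ln n$, $L=\lceil\ln K\rceil$, $\Lambda=\lceil K^{1/10}\rceil$ and $R=SK^2$. We must show that $R_n^A\lesssim SK/L^2$.

\subsubsection{Nearly optimal actions are close}
Apply Theorem~\ref{t1} with $\tau=2$ to the normalizations of two vectors $X,X'\ge0$, weighted in proportion to $|X|$ and $|X'|$. Bounding the information term by a chi-square sum, or by the entropy of the weights, gives
\begin{align}
\Gamma(N+v,N-v)&\lesssim S\Big(\sum_iv_i^2/N_i+|N|/n\Big)&&\text{if $|v_i|\le N_i$ for all $i$},\label{cone}\\
\Gamma(Y-\one,\one)&\lesssim SK&&\text{if }Y\ge\one,\ |Y|\le n+3.\label{ones}
\end{align}
For actions $a,b$, add the inequalities $\ip a{N\pm v}\ge\Phi(N\pm v)$ and $\ip b{N\mp v}\ge\Phi(N\mp v)$. This shows that $|\ip{a-b}v|\le\ex(a,N)+\ex(b,N)+\Gamma(N+v,N-v)$. With $v=\lambda\sqrt{N_i}\,\mathbf e_i$ and $0<\lambda\le\sqrt{N_i}$, we get
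\begin{equation}
\sqrt{N_i}\,|a_i-b_i|\lesssim\frac{\ex(a,N)+\ex(b,N)}\lambda+S\lambda+\frac{S|N|}{\lambda n}.\label{slope}
\end{equation}
Write $\|d\|_N=\max_i\sqrt{N_i}\,|d_i|$.

\subsubsection{Advice and epochs}
In the first $\lceil ne^{-L^2}\rceil$ rounds, aggregate the optimal actions for all count vectors, with $\tau=e^{L^2}$. The regret on these rounds is $O(SK/L^2)$.

For the remaining rounds we describe a learner that reads \emph{advice}, a bit string chosen with knowledge of the whole sequence. To remove the advice, apply Proposition~\ref{agg} with $\tau=\sqrt K$, giving weight $4^{-b}/2$ to each string of length $b$. This costs $O(S/L)$ per bit, and $O(S\sqrt K)$ once. The \emph{charge} for a stretch of time is the regret on it plus the cost of the bits read during it.

Divide these rounds into $O(L^2)$ epochs $(t,\min(2t,n)]$. From now on, cumulative count vectors include one extra occurrence of each symbol. Fix an epoch with initial counts $N^0$ and final counts $Y$. It suffices to compare the loss in the epoch with $\Phi(Y-\one)-\Phi(N^0-\one)$, because these differences telescope.

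For every possible $Y$, fix an action $a^Y$ that is optimal for $Y$. By \eqref{cone} and \eqref{ones},
\[
\ex(a^Y,Y-\one)\lesssim S,\qquad\ex(a^Y,\one)\lesssim SK .
\]
The loss of $a^Y$ in the epoch thus exceeds the benchmark by at most $O(S)$.

Suppose $\ex(a^Y,N)>R$ for some count vector $N$ of the epoch, possibly $N^0$. Then $\ex(a^Y,N-\one)\ge R/2$. In this case the advice names $N$ and $Y$, using $O(K)$ bits. The learner plays an optimal action for $N-\one$ until the counts reach $N$, and then plays $a^Y$. Its loss is at most the benchmark plus $O(S)-R/2$, so the charge is negative.

We may therefore assume that $\ex(a^Y,N)\le R$ throughout the epoch, and measure regret against $a^Y$.

Relabel the symbols so that $N^0_1$ is the largest coordinate of $N^0$. Then $Y_1\le6N_1^0$. For any vector $X$, put $\tilde X=X-(X_1/N_1^0)N^0$, so that $\tilde X_1=0$. For $j\in\{2,3\}$ with $\tilde Y_j\ne0$, let $q_j$ be $Y_1/\tilde Y_j$ with its absolute value rounded up to an integer power of $1+K^{-4}$. There is then an $h\in[0,6K^{-4}]$ for which $W^j=Y+hN^0$ satisfies
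\begin{equation}
\tilde W^j=\tilde Y,\qquad W^j_1=q_j\tilde Y_j,\qquad\ex(a^Y,W^j)\le hR\le6S/K^2 .\label{pad}
\end{equation}
If $\tilde Y_j=0$, put $q_j=0$. Since $N^0_1\tilde Y_j$ is an integer, $q_j$ takes $K^{O(1)}$ values. At the start of the epoch, the advice gives $q_2$, $q_3$ and $\lfloor\ex(a^Y,N^0)/S\rfloor$. This takes $O(L)$ bits.

\subsubsection{Windows and groups}
A window that starts at counts $N$ ends when some coordinate $i$ reaches $\Lambda N_i$, or when the epoch ends. There are $O(K/L)$ windows over all epochs.

On a closed convex set of Euclidean diameter $\delta$, online gradient descent has regret at most $\delta\sqrt G$ if the squared gradient norms sum to at most a known $G$ \cite{zin}. Within a window, for the norm $(\sum_iN_id_i^2)^{1/2}$, we can take $G=3\Lambda$. So the learner has regret $O(\delta\sqrt\Lambda)$ against any known set of actions of $\|\cdot\|_N$-diameter $\delta$.

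By \eqref{slope} with $\lambda=1$, the set $\mathcal P_N=\{a:\ex(a,N)\le R\}$ has diameter $O(R)$. Split it into $K^{O(1)}$ pieces of diameter at most $S/K^2$. Let $X$ be the vector of counts within the window, and put
\[
\beta=\min_{a\in\mathcal P_N}\ip aX,\qquad e=\ip{a^Y}X-\beta\ge0 .
\]
In \emph{plain mode}, $O(L)$ bits name a piece containing a minimizer, and the learner competes with that piece. The charge for the window is at most $C_0S-e$, for a universal constant $C_0$.

Divide the windows of the epoch into consecutive groups of $L$, the last possibly shorter. If the values $e$ in a group sum to at least $C_0LS$, use plain mode throughout the group. Apart from one bit announcing this, the charge is nonpositive.

For every other group, let $N'$ be its initial count vector. The advice gives $\lfloor\ex(a^Y,N')/S\rfloor$ and the piece of $\mathcal P_{N'}$ that contains $a^Y$. This takes $O(L)$ bits per group.

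\subsubsection{Candidates}
Consider a window of such a group, starting at $N$. Call a possible final vector $Y\ge N$ a \emph{candidate} if
\begin{itemize}
\item $\ex(a^Y,N^0)\le R$;
\item it agrees with the advice given at the starts of the epoch and of the group; and
\item $\ip{a^Y}{N-N'}$ exceeds the sum of the earlier values $\beta$ in the group by an amount in $[0,C_0LS]$.
\end{itemize}
The learner knows the set of candidates, and the true $Y$ belongs to it. For two candidates, $d=a^Y-a^{Y'}$ satisfies
\begin{equation}
|\ip d{N^0}|\le S,\qquad|\ip d{\tilde N}|\lesssim LS,\qquad\|d\|_{N'}\le S/K^2 .\label{cons}
\end{equation}
We construct at most three classes of candidates, each with actions of diameter $O(LS/\Lambda)$.

Call coordinate $i$ \emph{fresh} if $N_i\ge KN_i'$. Coordinate $1$ is never fresh. If $i$ is not fresh, then $\sqrt{N_i}|d_i|\le S/K$. If $i$ is fresh, then $N_i\ge KN_i^0\ge K$, so $\tilde N_i\in[N_i/2,N_i]$ and $\tilde Y_i\in[Y_i/2,Y_i]$.

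If no coordinate is fresh, one class suffices. Otherwise write $\{i,j\}=\{2,3\}$, where $|\tilde N_j|/\sqrt{N_j}\ge|\tilde N_i|/\sqrt{N_i}$. The larger ratio is at least $\sqrt K/2$, so \eqref{cons} gives
\[
\|d\|_N\le\sqrt{N_i}\,|d_i|+O(LS/\sqrt K).
\]
It remains to control $d_i$, and we may assume that $i$ is fresh.

For each candidate, write $\tilde Y=\gamma\tilde N+\xi\mathbf e_i$, where $\gamma=\tilde Y_j/\tilde N_j$. The first two classes are defined by
\[
\xi>\Lambda(1+|\gamma|)\sqrt{N_i}\qquad\text{and}\qquad\xi<-\Lambda(1+|\gamma|)\sqrt{N_i}.
\]
Optimality gives $\ip dY\le0\le\ip d{Y'}$. With \eqref{cons}, this yields $\xi d_i\lesssim LS(1+|\gamma|)$ and $-\xi'd_i\lesssim LS(1+|\gamma'|)$. Within either class, therefore, $\sqrt{N_i}|d_i|\lesssim LS/\Lambda$.

\subsubsection{The third class}
Call the remaining candidates \emph{central}. They satisfy $|\xi|\le(1+|\gamma|)N_i\Lambda/\sqrt K$. The equation $\tilde Y_i=\gamma\tilde N_i+\xi$ then forces $\gamma>0$ and $\gamma\asymp Y_i/N_i\ge1$. By \eqref{pad},
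\[
Z^Y:=\frac{W^j}\gamma=\tilde N+\frac{q_j\tilde N_j}{N_1^0}\,N^0+\frac\xi\gamma\,\mathbf e_i .
\]
So the nonnegative vectors $Z^Y$ of central candidates differ only in coordinate $i$. That coordinate is of order $N_i$ and varies by $O(\Lambda\sqrt{N_i})$.

Let $z$ be the least of the values $|Z^Y|$. Then $|Z^Y|\asymp z$ and $K\lesssim z\lesssim n$. The distributions $p^Y=Z^Y/|Z^Y|=W^j/|W^j|$ satisfy $H^2(p^Y,p^{Y'})\lesssim\Lambda^2/z$. Put $s=\lfloor z/\Lambda^3\rfloor$. The third class consists of the central candidates with
\begin{equation}
\gamma\ge\Lambda^2\qquad\text{and}\qquad\sum_{s<t\le2s}r_t(p^Y)\le S/\Lambda^5.\label{easy}
\end{equation}

For two members of this class, \eqref{lecam} gives an action $b$ with
\[
\ex(b,Z^Y)+\ex(b,Z^{Y'})\lesssim\frac{zS}{s\Lambda^5}\lesssim\frac S{\Lambda^2}.
\]
Moreover $\ex(a^Y,Z^Y)\lesssim S/K^2$ by \eqref{pad}, and $|Z^Y|\lesssim n/\Lambda^2$. Apply \eqref{slope} at $Z^Y$ with $\lambda=1/\Lambda$. It gives $\sqrt{N_i}|a^Y_i-b_i|\lesssim S/\Lambda$. The same holds for $Y'$, so this class also has the required diameter.

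\subsubsection{The total charge}
If the true $Y$ is in one of the classes, $O(1)$ bits name that class. The charge for the window is then $O(S/L+LS/\sqrt\Lambda)=O(S/L)$. Otherwise call the window \emph{exceptional}, and use plain mode, with charge at most $C_0S$.

Fix the epoch, the true $Y$, and the ordered pair $(i,j)$. Then $p^Y$ does not depend on the window. In an exceptional window, $s\asymp|W^j|N_i/(Y_i\Lambda^3)$ and $\gamma\asymp Y_i/N_i$. Since $i$ is fresh, $N_i$ is at least $K$ times its value in any earlier group.

It follows that the ranges $(s,2s]$ from different groups are disjoint. So the second condition in \eqref{easy} fails in at most $\Lambda^5$ groups. It also follows that the first condition fails in at most one group. Each epoch therefore has $O(L\Lambda^5)$ exceptional windows.

The advice at the starts of epochs and groups amounts to $O(K/L+L^3)$ bits. Altogether,
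\[
R_n^A\lesssim\frac{SK}{L^2}+S\sqrt K+\frac SL\Big(\frac KL+L^3\Big)+SL^3\Lambda^5\lesssim\frac{SK}{L^2},
\]
as required. \qed

\subsection{A lemma for Theorem~\ref{t3}}
The extremal losses are sums of \emph{components}, with a separate action for each component. Excesses add over components, and adding a constant makes all costs nonnegative.

A component uses two symbols $+$ and $-$. Put $x=p(+)-p(-)$ and $u=p(+)+p(-)$. Its actions are pairs $(\alpha,\omega)$, where $\alpha$ lies in a compact interval and $\omega$ in a finite set. The expected cost is $U(\alpha,\omega;p)-\alpha x$. Here $U$ is linear in $p$, with coefficients at most $\eta$ in absolute value. (Constants count as linear functions on the simplex.)

Fix $p$ and write $U(\alpha)=\min_\omega U(\alpha,\omega;p)$. Let $\alpha^*$ minimize $U(\alpha)-\alpha x$, and let $G(\alpha)$ be the excess over this minimum.

\begin{lemma}\label{ftl}
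On a source $p$, following the leader in rounds $2,\dots,n$ has regret $O(\eta\sqrt{mn})$ plus a term that vanishes if $u=0$, and is otherwise bounded as follows.
\begin{itemize}
\item[(a)] Suppose $G(\alpha)\ge u(\alpha-\alpha^*)^2/D$ when $|\alpha-\alpha^*|\le w$, and $G(\alpha)\ge u(\alpha-\alpha^*)^2/D'$ for all other $\alpha$. Then the term is $O\big(D\ln(1+w\sqrt{nu}/D)+D'\ln n\big)$. If there are no other $\alpha$, take $D'=0$.
\item[(b)] Suppose the interval has length at most $w$, and $G(\alpha)\ge gu|\alpha-\alpha^*|$ with $0<g\le1$. Then the term is $O(w/g)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\hat p$ be the empirical distribution of $t$ samples, and let $\xi=x(\hat p)-x(p)$. The excess $e$ of the leader $(\hat\alpha,\hat\omega)$ satisfies
\[
G(\hat\alpha)\le e\le|\hat\alpha-\alpha^*||\xi|+\zeta,\qquad\zeta=2\eta\|\hat p-p\|_1 .
\]
We have $\E\zeta\le2\eta\sqrt{m/t}$, $\E\xi^2\le u/t$, and $\E\xi^4\lesssim u^2/t^2+u/t^3$.

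In case (a), $e\lesssim\min\{D\xi^2/u,\,w|\xi|\}+D'\xi^2/u+\zeta$. Summing $\min\{D/t,\,w\sqrt{u/t}\}+D'/t$ proves the claim.

In case (b), $e\le w|\xi|\,\mathbb I(|\xi|>gu/2)+2\zeta$. The first term has mean at most $w\sqrt{u/t}$. For $t>1/(g^2u)$, the fourth moment bounds its mean by $O(w/(g^3ut^2))$. Both ranges of $t$ contribute $O(w/g)$.
\end{proof}

In both constructions below, the first round and the terms $\eta\sqrt{mn}$ contribute $O(1)$ over all components.

\subsection{Proof of Theorem~\ref{t3} for $m=2,3$}

\subsubsection{The loss}
The symbols are $+$, $-$ and, if $m=3$, an idle symbol. Put $N_j=\lceil n^{0.6}\rceil\Lambda^{4(j-1)}$ for $1\le j\le J$, with the following parameters:
\[
\begin{array}{c|cccc}
 & \Lambda & J\text{ maximal with} & T_j & D_j\\ \hline
m=2 & \lceil\ln\ln n\rceil & N_J\le n/2 & N_j & 1/(J-j+1)\\
m=3 & \lceil\ln n\rceil & N_J\le n^{0.9} & \lfloor n/J\rfloor & 1
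\end{array}
\]
Then $J\asymp\ln n/\ln\Lambda$. It suffices to show that $R_n^S\lesssim\ln\Lambda$ and $R_n^A\gtrsim\sum_jD_j$.

Put $s_j=N_j/T_j$, $\kappa_j=1/(4\sqrt{N_j})$ and $\delta_j=\Lambda\kappa_j$. A \emph{node} of level $j$ is a string $v\in\{\pm1\}^{j-1}$, with center $c_v=\sum_{i<j}v_i\delta_i$. Since $\delta_{j+1}=\delta_j/\Lambda^2$, the intervals $I_v=(c_v-\frac34\delta_j,\,c_v+\frac34\delta_j)$ of all nodes are pairwise disjoint.

Each node has a component with $\alpha=D_j\kappa_j\sigma$, $\sigma\in[-1,1]$, and expected cost
\[
-D_j\kappa_j\Big[\sigma(x-c_vu)+\tfrac12(1-\sigma^2)\big(\kappa_ju+\tfrac14\omega\delta_j(u-s_j)\big)\Big],\qquad\omega\in\{0,1\}.
\]
The best $\omega$ turns the last parenthesis into $h_j=\kappa_ju+\frac14\delta_j(u-s_j)_+\le\frac38\delta_ju$. Thus $U''=h_j/(D_j\kappa_j)\ge u/D_j$, and $\sigma=\sgn(x-c_vu)$ is optimal whenever $|x-c_vu|\ge h_j$. The bounds $\eta$ sum to $O(\sum_j2^j\kappa_j\delta_1)=O(\Lambda n^{-0.6})$.

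\subsubsection{Stochastic regret}
Assume $u>0$, and let $\theta=x/u$. At most one node has $\theta\in I_v$; let $j$ be its level. If $u\le2s_j$, Lemma~\ref{ftl}(a) bounds its regret by $O(D_j\ln(2+n/T_j))=O(\ln\Lambda)$. Otherwise $m=3$ and $U''\ge\Lambda u/8$, so its regret is $O(\ln n/\Lambda)=O(1)$.

For every other node, Lemma~\ref{ftl}(b) applies with $g=|\theta-c_v|/2$ and gives $O(D_j\kappa_j/|\theta-c_v|)$. Let $v^*$ be the node of level $j$ nearest to $\theta$. At most $2^{j-i}$ nodes of that level first differ from $v^*$ in position $i$, and each is at distance at least $\delta_i/2$ from $\theta$. So level $j$ contributes at most a constant times
\[
D_j\kappa_j\Big(\frac1{\delta_j}+\sum_{i<j}\frac{2^{j-i}}{\delta_i}\Big)\lesssim\frac{D_j}\Lambda .
\]
Since $\sum_jD_j\lesssim\Lambda$, we obtain $R_n^S\lesssim\ln\Lambda$.

\subsubsection{Adversarial regret}
Draw independent uniform signs $v_1,\dots,v_J$. Phase $j$ has $T_j$ i.i.d.\ rounds with $u=s_j$ and
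\[
x/u=\theta_j:=c_v+v_j\kappa_j,\qquad v=(v_1,\dots,v_{j-1}).
\]
The last source continues until round $n$.

Given $v$, the earlier phases are independent of $v_j$, and the two possible sources satisfy $T_jH^2\le2N_j\kappa_j^2\le1/4$. In component $v$, the excesses of any action under these two sources sum to at least $D_j\kappa_j^2s_j$. By the argument for \eqref{lecam}, every learner has expected excess at least $D_j/64$ in phase $j$.

Compare with the fixed action that plays $\sigma=\sgn(\theta_J-c_{v'})$ at each node $v'$. In phase $j$ it is optimal at $v$, because $h_j=\kappa_ju$ there. Since $\theta_j\in I_v$, it is also optimal at every other node whose center is not between $\theta_j$ and $\theta_J$. The remaining nodes are proper descendants of $v$, within $2\delta_j$ of $\theta_j$. Using $D_{i+1}\le2D_i$, we bound its total excess in the phase by
\[
N_j\sum_{i>j}2^{i-j}\cdot4D_i\kappa_i\delta_j\lesssim D_j/\Lambda .
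\]
It has no excess under the last source. Hence $R_n^A\gtrsim\sum_jD_j$. \qed

\subsection{Proof of Theorem~\ref{t3} for $m\ge4$}

\subsubsection{The loss}
Put
\[
\Lambda=\lceil m\ln n\rceil,\qquad M=\Lambda^4,\qquad Q=\Lambda^{16},\qquad B=\lfloor(m-1)/3\rfloor .
\]
For large $C$ we have $\Lambda^{200}\le n$. Let $N_j=n^{0.6}Q^{j-1}$, and let $J$ be maximal with $N_J\le n^{0.9}$. Then $J\ge2$, $J\asymp\ln n/\ln\Lambda$ and $B(J+1)\le\Lambda$. Put
\[
T=\lfloor n/(BJ)\rfloor,\qquad s_j=N_j/T,\qquad w_j=\sqrt{\Lambda/N_j}.
\]

Let $\varphi$ be the $C^1$ function of period $2(M+1)$ with minimum $0$, with $\varphi''=-1$ on $[-1,1]$, and with $\varphi''=1/M$ on the rest of the period. Then $0\le\varphi\le M$ and $|\varphi'|\le1$. A \emph{$j$-bump} is a maximal interval on which $\varphi''(\alpha/w_j)=-1$. It has length $2w_j$.

Each $b\in[B]$ owns three symbols $(b,+),(b,-),(b,0)$. The remaining symbols are idle. Define $x_b$ and $u_b$ from $(b,\pm)$ as before, and put
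\begin{align*}
z_b&=p(b,0)+u_b+\Lambda^2\sum_{b'>b}u_{b'}+\frac{\Lambda^2}Q\sum_{b'<b}u_{b'},\\
\psi_{b,j}&=\min\{u_b,\ z_b-(j-1)u_b,\ z_b-ju_b+s_j\}.
\end{align*}
Component $b$ has $\alpha\in[-w_1,w_1]$ and
\[
U_b(\alpha)=\tfrac12(u_b+\Lambda z_b)\alpha^2+\Lambda\sum_{j=1}^J\psi_{b,j}\,w_j^2\,\varphi(\alpha/w_j).
\]
Here $\omega$ selects one of the three linear forms in each $\psi_{b,j}$. Since $\varphi\ge0$, the best selection gives the minimum. We may take $\eta=\Lambda^{10}n^{-0.6}$.

\subsubsection{Stochastic regret}
Drop the index $b$ and assume $u>0$. For $j\ge1$ let $\bar\psi_j=\min\{u,(z-(j-1)u)_+\}$, and put $\psi_j=0$ for $j>J$. Then $\sum_j\bar\psi_j=z$ and $-Ju\le\psi_j\le\bar\psi_j$. Since $\Lambda J^2/M\le1/2$, almost everywhere
\begin{equation}
U''(\alpha)\ge\frac u2+\Lambda\sum_{j\ge1}\Big(\bar\psi_j-(\psi_j)_+\,\mathbb I(\alpha\text{ is in a $j$-bump})\Big),\label{curv}
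\end{equation}
and every term of the sum is nonnegative.

Let $i=\lfloor z/u+1/2\rfloor\ge1$, so that $\bar\psi_i\ge u/2$. Call the component \emph{active} if $i\le J$ and $u<4s_i$.

An inactive component has $\bar\psi_i-(\psi_i)_+\ge u/4$. This is clear if $i>J$. Otherwise $\psi_i\le z-iu+u/4$, so $(\psi_i)_+\le u/4$ when $z<iu$, while $\bar\psi_i=u$ and $(\psi_i)_+\le3u/4$ when $z\ge iu$. Hence $U''\ge\Lambda u/4$. By Lemma~\ref{ftl}(a), all inactive components together have regret $O(B\ln n/\Lambda)=O(1)$.

An active component has $U''\ge u/2$ everywhere, and $U''\ge\Lambda u/2$ outside the $i$-bumps. These bumps cover at most three quarters of any interval of length at least $4w_i$. So $G(\alpha)\gtrsim\Lambda u(\alpha-\alpha^*)^2$ when $|\alpha-\alpha^*|>8w_i$. Since $nuw_i^2\lesssim\Lambda^2$, Lemma~\ref{ftl}(a) gives regret $O(\ln\Lambda)$.

Finally, an active component satisfies $z_b\le\Lambda u_b$. If $b<b'$ are both active, the definitions of $z_b$ and $z_{b'}$ give
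\[
\Lambda u_b/Q\le u_{b'}\le u_b/\Lambda .
\]
Thus at most $16$ components are active, and $R_n^S\lesssim\ln\Lambda$.

\subsubsection{The adversary}
Independently for each $b$, let $\theta_{1,b}=0$ and $I_{1,b}=[-w_1,w_1]$. For $i\ge2$, let $I_{i,b}$ be an $i$-bump nearest to $\theta_{i-1,b}$. Draw $\theta_{i,b}$ from the cosine-squared density on the middle half of $I_{i,b}$. This density has Fisher information $4\pi^2/w_i^2$. Since $(M+2)w_i\le w_{i-1}/2$, the intervals $I_{i,b}$ are nested, and
\begin{equation}
|\theta_{J,b}-\theta_{i,b}|\le2Mw_{i+1}.\label{nest}
\end{equation}
The comparator plays $\alpha=\theta_{J,b}$ in component $b$, and always selects the form $u_b$.

There is one phase of $T$ i.i.d.\ rounds for each $(i,b)$ with $2\le i\le J$, in lexicographic order. In phase $(i,b)$, set $u_b=s_i$. For $b'\ne b$, set $u_{b'}=s_i/Q$ and $p(b',0)=0$. Choose $p(b,0)\ge0$ so that $z_b=is_i$.

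Let $V$ be $U_b$ with the terms $j>i$ deleted. Set
\[
x_b=V'(\theta_{i,b}),\qquad x_{b'}=U_{b'}'(\theta_{i,b'})\ \ (b'<b),\qquad x_{b'}=U_{b'}'(\theta_{i-1,b'})\ \ (b'>b).
\]
These values are $O(\Lambda^3w_1s_i)$, which is less than $s_i/Q$. The total mass used is $O(\Lambda^2n^{-0.1})<1$, and the rest goes to an idle symbol. So the source is well defined. After the last phase, only the idle symbol is emitted, and the comparator is optimal for it.

\subsubsection{Adversarial regret}
Consider phase $(i,b)$. For $b'\ne b$ we have $z_{b'}\ge(J+1)u_{b'}$, so every $\psi_{b',j}$ equals $u_{b'}$. By \eqref{curv}, $U_{b'}$ is convex. Hence the point used to define $x_{b'}$ is optimal. Also $U_{b'}''\lesssim\Lambda^3s_i$ for $b'<b$, and $U_{b'}''\lesssim\Lambda^4s_i/Q$ for $b'>b$. By \eqref{nest}, the comparator's total excess in these components during the phase is $O(\Lambda^{14}/Q)$.

In component $b$ we have $\psi_{b,j}=s_i$ for all $j\le i$. Therefore $V''\ge s_i$ everywhere, with equality on $I_{i,b}$. The deleted terms contribute $O(\Lambda^8/Q)$ over the phase, both in $U_b$ and in the comparator's cost. Together with \eqref{nest}, this shows that the comparator's total excess in the phase is $O(\Lambda^{-2})$.

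Up to the same error, the learner's excess is at least $\sum_t\frac12s_i(\alpha_t-\theta_{i,b})^2$, where $\alpha_t$ is its choice in component $b$. Condition on the parameters of the earlier phases. The earlier outcomes are then independent of $\theta_{i,b}$. The current source depends on $\theta_{i,b}$ only through $x_b$, with derivative $s_i$. Its Fisher information per round is $s_i^3/(s_i^2-x_b^2)\le2s_i$.

The van Trees inequality \cite{gl} says that the Bayes squared error is at least the reciprocal of the sum of the prior information and the expected sample information. The learner's expected excess in the phase is thus at least
\[
\sum_{t=0}^{T-1}\frac{s_i/2}{2s_it+4\pi^2/w_i^2}-O(\Lambda^{-2})\ge\frac14\ln\Big(1+\frac\Lambda{2\pi^2}\Big)-O(\Lambda^{-2}).
\]
Subtracting the comparator's excess and summing over the $B(J-1)$ phases gives $R_n^A\gtrsim BJ\ln\Lambda\asymp m\ln n$. \qed

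\end{document}
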